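# Optimal Estimation of Multilevel Mediation Effects under Correlated Errors

Claude

*Autonomous unpublished manuscript*

**Summary**. In a linear mediation model, unmeasured mediator-outcome confounding appears as a correlation between two errors. Zhao and Luo (2014) showed that this correlation can be learned from multilevel data. When the variance components are unknown, their theory requires a diverging number of trials, nearly constant error variance ratios and, with three levels, a minimum number of sessions. This paper removes all three requirements and determines the minimax rates for the correlation, the mediator coefficient and the direct effect. The rates are explicit in the sample sizes, the variance components and the dispersion of the variance ratios. One closed-form estimator attains them with as few as three trials per session and without tuning. This gives necessary and sufficient conditions for identifiability and for uniform consistency. It also shows that the previously stated $\sqrt{Nn}$ rate is possible only when certain variance components vanish. We further treat correlated random coefficients, and construct an efficient estimator when the number of trials grows arbitrarily slowly.

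*Keywords*: Confounding; Incidental parameters; Minimax rate; Multilevel model

## 1. Introduction

Randomizing a treatment does not randomize its mediator. The regression approach of Baron and Kenny (1986) is therefore biased whenever an unmeasured factor affects both the mediator and the outcome. In a linear model, the bias is governed by the correlation $\delta$ between the two errors. Single-level data carry no information on $\delta$, which is usually treated as a sensitivity parameter (Imai et al., 2010).

Zhao and Luo (2014, 2023) studied an imaging experiment with $N$ participants, $K$ sessions per participant and at least $n$ trials per session. They modeled the session coefficients as independent random effects and estimated a common $\delta$. Their main result (Theorems 3, 5 and 6 of the 2014 paper) states that a two-stage estimator is $\sqrt{Nn}$-consistent as $N,n\to\infty$. For unknown variance components, it assumes that the ratios of the two error standard deviations have variance $O((Nn)^{-1/2})$ across sessions. The three-level version also assumes that $K$ exceeds a threshold depending on unknown parameters. Zhao and Luo (2019) state an analogous theorem for time series.

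Both mechanisms that identify $\delta$ have been studied elsewhere. Variation in the effect of treatment on the mediator is used by Reardon and Raudenbush (2013), by Kolesár et al. (2015) in an instrumental variable setting, and by de Chaisemartin and Deeb (2024). The last paper obtains asymptotically normal mediation regressions with few units per site. Variation in the variance ratio under a constant error correlation is the identifying idea of Klein and Vella (2010). Consistency thresholds for weak variation are known for many-instrument models (Chao and Swanson, 2005; Mikusheva and Sun, 2022). To our knowledge, the best achievable accuracy for $\delta$ has not been determined. The difficulty is that both mechanisms act at two levels, each can be arbitrarily weak, and every session has its own unknown error variances.

This paper makes three contributions. First, we find an explicit index $\mathcal I$ such that the minimax rate for $\delta$ is $\min(1,\mathcal I^{-1/2})$ for every $n\ge3$ and every fixed $K\ge1$, and we attain it adaptively. With fixed positive variance components, the rate is $N^{-1/2}$ for all $n$. Thus the result of Zhao and Luo needs a correction to its rate, while the corrected rate is attainable without their three requirements. Second, we find the rate when the random coefficients may be correlated. Third, we obtain the limit distribution and the optimal constant when $n\to\infty$, with no relation imposed between $n$ and $N$.

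Section 2 describes the model. Section 3 presents the estimators and theorems, and Section 4 discusses their scope. The proofs are in the supplement.

## 2. Model

Let $u=(i,k)$ index session $k$ of participant $i$. Its treatment, mediator and outcome vectors have length $n_u$ and satisfy
$$\mathbf M_u=\mathbf Z_uA_u+\mathbf E_{1u},\qquad \mathbf R_u=\mathbf Z_uC_u+\mathbf M_uB_u+\mathbf E_{2u}.\tag{1}$$
The error pairs are independent across trials and sessions. They are centered bivariate normal, with standard deviations $\sigma_{1u},\sigma_{2u}$ and correlation $\delta\in(-1,1)$. The coefficients satisfy
$$(A_u,B_u,C_u)^\top=(A,B,C)^\top+(\alpha_i,\beta_i,\gamma_i)^\top+\boldsymbol\eta_{ik}.\tag{2}$$
The participant effects are $\mathcal N(\mathbf 0,\boldsymbol\Psi)$, the session effects are $\mathcal N(\mathbf 0,\boldsymbol\Lambda)$, and all are independent. The diagonal entries of these matrices are $\psi_\alpha^2,\psi_\beta^2,\psi_\gamma^2$ and $\lambda_\alpha^2,\lambda_\beta^2,\lambda_\gamma^2$. The two-level model has $K=1$ and $\boldsymbol\Psi=\mathbf 0$.

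Write $n=\min_un_u$, $z_u=\|\mathbf Z_u\|$ and
$$\tau=\frac{\delta}{\sqrt{1-\delta^2}},\qquad \sigma_u=\sigma_{1u},\qquad \omega_u=\sigma_{2u}\sqrt{1-\delta^2},\qquad g_u=\frac{\omega_u}{\sigma_u}.$$
We use the following assumptions.

- (A1) Models (1) and (2) hold with $N\ge2$, $n\ge3$ and all $z_u>0$. The errors, coefficients and treatments are mutually independent, and we condition on the treatments.
- (A2) $\boldsymbol\Lambda$ and $\boldsymbol\Psi$ are diagonal. Zero entries are allowed.
- (A3) $K$ is fixed. For a constant $L\ge2$, the numbers $|\tau|,|A|,\|\boldsymbol\Lambda\|,\|\boldsymbol\Psi\|$ are at most $L$, and $\sigma_u,\omega_u,z_u^2/n_u\in[1/L,L]$.

The $\sigma_u$ and $\omega_u$ are otherwise arbitrary unknown constants, and no estimator uses $L$. Under (A2) and the causal assumptions of Zhao and Luo (2014, Section 2), $C$ and $AB$ are the population direct and indirect effects. Constants in $\lesssim$ and $\asymp$ depend only on $K$, $L$ and the order of any moment involved.

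### 2.1. First-level model

Regressing the second error on the first gives
$$\mathbf R_u=\mathbf Z_u(C_u-\tau g_uA_u)+\mathbf M_u(B_u+\tau g_u)+\omega_u\mathbf W_u,\tag{3}$$
where $\mathbf W_u$ is standard normal and independent of $\mathbf E_{1u}$.

Let $\hat A_u$ and $S_u$ be the coefficient and residual sum of squares from regressing $\mathbf M_u$ on $\mathbf Z_u$. Let $(\tilde C_u,\tilde B_u)$ and $Q_u$ be those from regressing $\mathbf R_u$ on $(\mathbf Z_u,\mathbf M_u)$. Decompose $\mathbf W_u$ along $\mathbf Z_u$, the residual of $\mathbf M_u$, and their orthogonal complement. This yields
$$\begin{gathered}
\hat A_u=A_u+\frac{\sigma_uG_{1u}}{z_u},\qquad S_u=\sigma_u^2\chi^2_{n_u-1},\qquad Q_u=\omega_u^2\chi^2_{n_u-2},\\
\tilde B_u=B_u+\tau g_u+\frac{\omega_uG_{2u}}{\sqrt{S_u}},\qquad
\tilde C_u=C_u-\tau g_uA_u+\frac{\omega_uG_{3u}}{z_u}-\hat A_u\frac{\omega_uG_{2u}}{\sqrt{S_u}}.
\end{gathered}\tag{4}$$
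The three standard normal variables and the two chi-squared variables are mutually independent functions of the errors.

### 2.2. Higher-level models

Let $\mathcal P_{\rm w}$ be the ordered pairs of distinct sessions of the same participant. Let $\mathcal P_{\rm t}$ be the ordered pairs of sessions of different participants. The index $s$ ranges over $\{{\rm w},{\rm t}\}$ (within and total), with ${\rm w}$ omitted if $K=1$. Write $\langle\cdot\rangle_s$ for the average over $(u,v)\in\mathcal P_s$, and put
$$\begin{gathered}
(a_{\rm w},b_{\rm w},c_{\rm w})=(\lambda_\alpha^2,\lambda_\beta^2,\lambda_\gamma^2),\qquad
(a_{\rm t},b_{\rm t},c_{\rm t})=(\lambda_\alpha^2+\psi_\alpha^2,\ \lambda_\beta^2+\psi_\beta^2,\ \lambda_\gamma^2+\psi_\gamma^2),\\
\varrho_s^2=\tfrac12\langle(g_u-g_v)^2\rangle_s,\qquad m^2=A^2+a_{\rm t}.
\end{gathered}$$
The analysis of variance decomposition gives $\varrho_{\rm w}^2\le2\varrho_{\rm t}^2$.

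The function $h(x)=x^2/(x+1/n)$ is increasing on $[0,\infty)$, and
$$h(x)\asymp\min(x,nx^2),\qquad h(x)\le x\le h(x)+1/n.\tag{5}$$
Our information index is
$$\mathcal I=N\sum_s\left\{\frac{h(\varrho_s^2)}{b_s+1/n}+\frac{h(a_s)+m^2h(\varrho_s^2)}{c_s+1/n}\right\}.\tag{6}$$
The associated rates are
$$r_\delta=\min(1,\mathcal I^{-1/2}),\qquad r_B=r_\delta+\sqrt{\frac{b_{\rm t}+1/n}{N}},\qquad r_C=|A|r_\delta+\sqrt{\frac{c_{\rm t}+1/n}{N}}.$$

## 3. Method

### 3.1. Method for the first-level model

When $n$ is fixed, the session parameters cannot be estimated consistently. We therefore estimate polynomials in them without bias, following the corrected-moment principle for measurement error (Fuller, 1987).

For one session and any polynomial $P$ in $(\sigma_u,\omega_u)$, define
$$\begin{gathered}
\mathcal U[\sigma_u^j\omega_u^l]=\frac{S_u^{j/2}Q_u^{l/2}}{\mathbb E\chi_{n_u-1}^j\ \mathbb E\chi_{n_u-2}^l},\\
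\mathcal U[A_uP]=\hat A_u\,\mathcal U[P],\qquad
\mathcal U[A_u^2P]=\hat A_u^2\,\mathcal U[P]-z_u^{-2}\,\mathcal U[\sigma_u^2P],
\end{gathered}\tag{7}$$
where $\mathbb E\chi_\nu^j=2^{j/2}\Gamma((\nu+j)/2)/\Gamma(\nu/2)$. Extend $\mathcal U$ linearly, and multiplicatively across distinct sessions. By (4), $\mathcal U$ applied to a polynomial is unbiased for that polynomial, given the coefficients. Write $\hat\sigma_u=\mathcal U[\sigma_u]$ and $\hat\omega_u=\mathcal U[\omega_u]$.

### 3.2. Method for the two-level and three-level models

#### 3.2.1. Identifiability

For a pair $(u,v)$, define three instruments,
$$f_1=\omega_u\sigma_v-\omega_v\sigma_u,\qquad f_2=\tfrac12(\omega_u\sigma_v+\omega_v\sigma_u)(A_u-A_v),\qquad f_3=\tfrac12f_1(A_u+A_v).$$
The corresponding regressors and responses are
$$\begin{aligned}
x_1&=f_1=\sigma_u\sigma_v(g_u-g_v),& y_1&=\tilde B_u-\tilde B_v,\\
x_2=x_3&=f_2+f_3=\sigma_u\sigma_v(g_uA_u-g_vA_v),& y_2=y_3&=\tilde C_v-\tilde C_u.
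\end{aligned}$$
We use the statistics
$$X_{sj}=\langle\mathcal U[f_jx_j]\rangle_s,\qquad Y_{sj}=\langle y_j\,\mathcal U[\sigma_u\sigma_vf_j]\rangle_s,\qquad j=1,2,3.\tag{8}$$
The factor $\sigma_u\sigma_v$ cancels the denominators $\sqrt{S_u}$ and $\sqrt{S_v}$ in (4). All moments are therefore finite even when $n=3$.

**THEOREM 1.** *Assume (A1). Then $\mathbb EY_{sj}=\tau\,\mathbb EX_{sj}$ for $j=1$, and also for $j=2,3$ under (A2). In the model with (A2), $\delta$ is identifiable at a parameter value if and only if $a_{\rm t}+\varrho_{\rm t}^2>0$. In the model without (A2), it is identifiable if and only if $\varrho_{\rm t}>0$.*

#### 3.2.2. Estimation

The precisions of these equations can differ by unbounded factors. Algorithm 1 estimates the order of each precision and weights the equations accordingly.

> **Algorithm 1** A closed-form estimator of $\delta$, $B$ and $C$.
>
> 1. For each $s$, compute (8) and
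> $$\hat\phi_{sj}=\langle\mathcal U[f_j]^2\rangle_s+1/n\quad(j=1,2),\qquad \hat\phi_{s3}=\hat\phi_{s1}\big(\langle\hat A_u^2\rangle_s+1/n\big),$$
> $$\hat V_{sj}=1/n+\min_{t\in\mathbb R}\big\langle(\hat\sigma_u\hat\sigma_vy_j-t\,\mathcal U[x_j])^2\big\rangle_s,\qquad W_{sj}=N/(\hat\phi_{sj}\hat V_{sj}).$$
> 2. With $0/0=0$, set
> $$\hat\tau=\frac{\sum_{s,j}W_{sj}X_{sj}Y_{sj}}{\sum_{s,j}W_{sj}X_{sj}^2},\qquad \hat\delta=\frac{\hat\tau}{\sqrt{1+\hat\tau^2}}.$$
> 3. Set
> $$\hat B=\frac{\sum_u(\hat\sigma_u\tilde B_u-\hat\tau\hat\omega_u)}{\sum_u\hat\sigma_u},\qquad \hat C=\frac{\sum_u(\hat\sigma_u\tilde C_u+\hat\tau\hat\omega_u\hat A_u)}{\sum_u\hat\sigma_u}.$$

**THEOREM 2.** *Consider any sequence of designs and parameter values satisfying (A1)-(A3), with $N\to\infty$. Then $\hat\delta-\delta=O_p(r_\delta)$. If $\mathcal I\to\infty$, then also $\hat B-B=O_p(r_B)$ and $\hat C-C=O_p(r_C)$.*

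Since the sequence is arbitrary, these bounds are uniform. The number of trials may be fixed or grow at any speed, and variance components may equal or approach zero. The average $\hat A$ of the $\hat A_u$ has error of order $r_A=\{(a_{\rm t}+1/n)/N\}^{1/2}$. When $\mathcal I\to\infty$, the indirect effect therefore satisfies $\hat A\hat B-AB=O_p(|A|r_B+|B|r_A+r_Ar_B)$.

#### 3.2.3. Optimality

Fix any design and any $A,\boldsymbol\Lambda,\boldsymbol\Psi,\tau_0,B_0,C_0$ allowed by (A1)-(A3), with $n_u\le Ln$. Fix $0\le\rho_{\rm w}\le\rho_{\rm t}\le1/4$, taking $\rho_{\rm w}=\rho_{\rm t}$ if $K=1$. Let $\Theta$ consist of the parameter values satisfying (A3) that have these $A,\boldsymbol\Lambda,\boldsymbol\Psi$ and
$$\max(|\tau-\tau_0|,|B-B_0|,|C-C_0|)\le1,\qquad \rho_s/2\le\varrho_s\le2\rho_s.$$
Every possible pair $(\varrho_{\rm w},\varrho_{\rm t})$ is within constant factors of such a pair $(\rho_{\rm w},\rho_{\rm t})$. The three rates have constant order on $\Theta$, and we evaluate them at $\varrho_s=\rho_s$.

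**THEOREM 3.** *There are $c>0$ and $N_0$, depending only on $K$ and $L$, such that for every such $\Theta$, every $N\ge N_0$ and each $\theta\in\{\delta,B,C\}$,*
$$\inf_{\theta^*}\ \sup_\Theta\ \mathbb P(|\theta^*-\theta|\ge c\,r_\theta)\ge1/3,$$
*where the infimum is over all estimators.*

The estimators in this bound may use the true $A$, $\boldsymbol\Lambda$ and $\boldsymbol\Psi$. Algorithm 1 thus loses only a constant factor by not knowing them. Theorems 2 and 3, with (5) and (6), give the following.

**COROLLARY 1.** *Let $N\to\infty$.*

*(a) A uniformly consistent estimator of $\delta$ on $\Theta$ exists if and only if $\mathcal I\to\infty$.*

*(b) If $\lambda_\beta^2,\lambda_\gamma^2\ge1/L$ and $x=a_{\rm t}+\varrho_{\rm t}^2$, the minimax rate for $\delta$ is*
$$\min\left\{1,\ \frac1{\sqrt{Nx}}+\frac1{x\sqrt{Nn}}\right\}.$$

*(c) Suppose $A,\boldsymbol\Lambda,\boldsymbol\Psi,\rho_s$ are fixed and $n\to\infty$. The rate $(Nn)^{-1/2}$ is attainable if and only if, for some $s$, either $b_s=0<\rho_s$ or $c_s=0<a_s+m^2\rho_s^2$. Otherwise no rate faster than $N^{-1/2}$ is attainable.*

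The $\sqrt{Nn}$ claim also fails pointwise for the two-stage estimator. Take $K=1$ and a known, positive definite, diagonal $\boldsymbol\Lambda$. Let $\mathbf p$ and $\mathbf q$ be the centered vectors formed from $\sqrt{Q_u/S_u}$ and $\hat A_u\sqrt{Q_u/S_u}$. The estimator in Section A.6 of Zhao and Luo (2014) is
$$\hat\tau_{\rm ts}=D^{-1}\big(\mathbf p^\top\tilde{\mathbf B}/\lambda_\beta^2-\mathbf q^\top\tilde{\mathbf C}/\lambda_\gamma^2\big),\qquad D=\|\mathbf p\|^2/\lambda_\beta^2+\|\mathbf q\|^2/\lambda_\gamma^2.$$
Given the errors and the $A_u$, it is exactly normal with variance $1/D$. As $N,n\to\infty$, we have $D=O_p(N)$, so $\sqrt{Nn}\,|\hat\tau_{\rm ts}-\tau|\to\infty$ in probability. Additional trials do not average out the random coefficients.

### 3.3. Correlated random coefficients

Without (A2), the equations with $j=1$ remain valid. Let $\hat\delta^\circ$ be the result of Algorithm 1 using only these equations, and let
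$$\mathcal I^\circ=N\sum_s\frac{h(\varrho_s^2)}{b_s+1/n},\qquad r^\circ=\min\{1,(\mathcal I^\circ)^{-1/2}\}.$$

**THEOREM 4.** *(a) Under (A1) and (A3), with arbitrary $\boldsymbol\Lambda$ and $\boldsymbol\Psi$, we have $\hat\delta^\circ-\delta=O_p(r^\circ)$ along any sequence with $N\to\infty$.*

*(b) Take $\Theta$ as above with $\lambda_\gamma^2\ge1/L$. Enlarge it by allowing the covariance matrices obtained on replacing $C_u$ by $C_u+tA_u$, $|t|\le1$. On the enlarged class, the bound of Theorem 3 holds for $\delta$ with $r^\circ$ in place of $r_\delta$.*

If $\lambda_\beta^2\ge1/L$, the condition $\varrho_{\rm t}^2=O((Nn)^{-1/2})$ of Zhao and Luo forces $\mathcal I^\circ=O(1)$. The variation that this condition excludes is needed for uniform consistency under correlated coefficients.

### 3.4. Inference

For large $n$, definition (7) also applies to $j=-1,-2$. Put $d_u=g_uA_u$, $\hat g_u=\mathcal U[g_u]$ and $\hat d_u=\hat g_u\hat A_u$. Bold letters stack these quantities over sessions.

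Let $\mathbf P_1$ project onto within-participant contrasts, and let $\mathbf P_2$ project onto contrasts between participant means. Omit $\mathbf P_1$ if $K=1$. Define
$$\mathbf H_\beta=\frac{\mathbf P_1}{\lambda_\beta^2}+\frac{\mathbf P_2}{\lambda_\beta^2+K\psi_\beta^2},\qquad J=\mathbf g^\top\mathbf H_\beta\mathbf g+\mathbb E(\mathbf d^\top\mathbf H_\gamma\mathbf d),$$
with $\mathbf H_\gamma$ defined in the same way. Obtain $\hat{\mathbf H}_\beta$ by replacing the denominator of $\mathbf P_l$ with $\|\mathbf P_l(\tilde{\mathbf B}-\hat\tau\hat{\mathbf g})\|^2/\operatorname{tr}\mathbf P_l$. Obtain $\hat{\mathbf H}_\gamma$ likewise from $\tilde{\mathbf C}+\hat\tau\hat{\mathbf d}$. Treating these matrices as constants inside $\mathcal U$, set
$$\hat J=\mathcal U[\mathbf g^\top\hat{\mathbf H}_\beta\mathbf g+\mathbf d^\top\hat{\mathbf H}_\gamma\mathbf d],\qquad \check\tau=\big(\hat{\mathbf g}^\top\hat{\mathbf H}_\beta\tilde{\mathbf B}-\hat{\mathbf d}^\top\hat{\mathbf H}_\gamma\tilde{\mathbf C}\big)/\hat J.$$

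**THEOREM 5.** *Assume (A1)-(A3), with $\lambda_\beta^2$, $\lambda_\gamma^2$ and $a_{\rm t}+\varrho_{\rm t}^2$ at least $1/L$. Along any sequence with $N,n\to\infty$, we have $J\asymp N$, $\hat J/J\to1$ in probability, and*
$$\sqrt J(\check\tau-\tau)\xrightarrow{\mathcal D}G\sim\mathcal N(0,1).$$
*This limit is optimal. Let $\mathbb E_t$ refer to $(\tau+t,\ B-t\bar g,\ C+tA\bar g)$, where $\bar g$ is the average of the $g_u$ and $A,\boldsymbol\Lambda,\boldsymbol\Psi,\sigma_u,\omega_u$ are unchanged. For any estimator $\tau^*$ and any bounded, continuous, nondecreasing $\ell\ge0$,*
$$\lim_{T\to\infty}\liminf_{N\to\infty}\sup_{|t|\le T/\sqrt J}\mathbb E_t\,\ell\big(\sqrt J\,|\tau^*-\tau-t|\big)\ge\mathbb E\,\ell(|G|).$$

Mapping $\check\tau\pm1.96\,\hat J^{-1/2}$ through $t\mapsto t/\sqrt{1+t^2}$ gives an asymptotic 95% confidence interval for $\delta$, however slowly $n$ grows.

## 4. Discussion

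The index (6) separates the roles of participants and trials. When the random effects have substantial variances, the number of trials affects only the constant in the error. When the identifying variation is below $1/n$, or when $B_u$ or $C_u$ is nearly constant, more trials can improve the rate.

Our results retain the normality, common correlation and fixed $K$ of the original analysis. The lower bound is a worst case over variance ratios with a given dispersion, so particular configurations may be easier. For fixed $n$ we determine the rate but not the optimal constant. We have not studied numerical performance.

# Supplement

## A Theory and proof

We write $\|\cdot\|_p$ for the $L^p$ norm, and $X\asymp_pY$ when both $X/Y$ and $Y/X$ are $O_p(1)$. Where a polynomial must be distinguished from its value at the true session parameters, the value carries a superscript $0$.

### A.1 Two lemmas

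**Lemma A.1.** *Let $P=P_1\cdots P_r$ be a product of boundedly many polynomials of bounded degree in the parameters of sessions $u$ and $v$. Suppose $P$ has degree at most two in each of $A_u$ and $A_v$. The coefficients may depend on the true values, provided they are bounded in every $L^p$; $\mathcal U$ treats them as constants. If each $P_l^0$ is normal or constant, then for every finite $p$,*
$$\|\mathcal U[P]\|_p+\sqrt n\,\big\|\mathcal U[\sigma_uP]/\sqrt{S_u}\big\|_p\lesssim\prod_{l}\big(\|P_l^0\|_2+n^{-1/2}\big).$$

*Proof.* First consider $\sigma^j(\sigma-\sigma^0)^k$ in one session. By scaling, take $\sigma^0=1$. Let
$$\nu=n_u-1,\quad Y=\sqrt{S_u/\nu},\quad \kappa(x)=\log\mathbb EY^x,\quad \varphi(x)=e^{x\log Y-\kappa(x)}.$$
By (7), the estimator is a $k$th finite difference of $\varphi$:
$$\mathcal U[\sigma^j(\sigma-1)^k]=\int_{[0,1]^k}\varphi^{(k)}(j+t_1+\dots+t_k)\,d\mathbf t.$$
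We have $\kappa(x)=\log\Gamma((\nu+x)/2)-\log\Gamma(\nu/2)-(x/2)\log(\nu/2)$. For bounded $x\ge0$, the standard polygamma bounds give
$$|\kappa(x)|+|\kappa'(x)|\lesssim\nu^{-1},\qquad |\kappa^{(l)}(x)|\lesssim\nu^{1-l}\le\nu^{-l/2}\quad(l\ge2).$$
The derivatives at zero are the cumulants of $\log Y$, so $\|\log Y\|_p\lesssim\nu^{-1/2}$.

The ratio $\varphi^{(k)}/\varphi$ is a sum of products of derivatives of $\log\varphi$ whose orders total $k$. Its $L^p$ norm is thus $O(\nu^{-k/2})$. Moreover, $\varphi(x)$ is bounded in $L^p$, and so is $\varphi(x)/Y$ for $x\ge1$. Hence
$$\|\mathcal U[\sigma^j(\sigma-\sigma^0)^k]\|_p+\sqrt n\,\big\|\mathcal U[\sigma^{j+1}(\sigma-\sigma^0)^k]/\sqrt{S_u}\big\|_p\lesssim n^{-k/2}.$$
The first bound holds for $\omega$ by the same argument, with $\nu=n_u-2\ge n/3$.

For a polynomial $P'$ in $(\sigma_u,\omega_u)$, (7) gives
$$\begin{aligned}
\mathcal U[(A_u-A_u^0)P']&=(\hat A_u-A_u^0)\,\mathcal U[P'],\\
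\mathcal U[(A_u-A_u^0)^2P']&=(\hat A_u-A_u^0)^2\,\mathcal U[P']-z_u^{-2}\,\mathcal U[\sigma_u^2P'].
\end{aligned}$$
Therefore the left side of the lemma is $O(n^{-k/2})$ for every monomial of total degree $k$ in the centered variables.

Finally, expand $\prod_l\{P_l^0+(P_l-P_l^0)\}$. A product of $k$ differences contains only centered monomials of degree at least $k$. Hölder's inequality and $\|P_l^0\|_p\lesssim\|P_l^0\|_2$ finish the proof. □

**Lemma A.2.** *(a) If $\xi_{uv}$ depends only on the participants of $u$ and $v$, then $\operatorname{Var}\langle\xi\rangle_s\le(4/N)\langle\operatorname{Var}\xi\rangle_s$.*

*(b) Uniformly over nonzero Gaussian vectors $\mathbf V$ of any mean, covariance and dimension, $\|\mathbf V\|^2\asymp_p\mathbb E\|\mathbf V\|^2$.*

*Proof.* (a) A pair shares a participant with at most a fraction $4/N$ of the pairs. Bound each such covariance by the average of the two variances.

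(b) The upper bound is Markov's inequality. A normal or constant variable $G$ with $\mathbb EG^2=1$ has a universally bounded density on $[-1/2,1/2]$. So $\mathbb E(G^2)^{-1/4}$ is universally bounded. The ratio $\|\mathbf V\|^2/\mathbb E\|\mathbf V\|^2$ is a convex combination of such squares. By Jensen's inequality its moment of order $-1/4$ obeys the same bound, which gives the lower bound. □

### A.2 Proof of Theorem 1

*Proof.* Put $e_1=B_u-B_v$ and $e_2=e_3=C_v-C_u$. By (4),
$$y_j=e_j+\tau x_j^0/(\sigma_u^0\sigma_v^0)+\zeta_j,$$
where $\zeta_j$ collects the terms in $G_2$ and $G_3$. The polynomial $q_j=x_j^0\sigma_u\sigma_v/(\sigma_u^0\sigma_v^0)-x_j$ vanishes at the true value. For $f=f_j$ or $f=1$,
$$y_j\,\mathcal U[\sigma_u\sigma_vf]-\tau\,\mathcal U[fx_j]=e_j\,\mathcal U[\sigma_u\sigma_vf]+\zeta_j\,\mathcal U[\sigma_u\sigma_vf]+\tau\,\mathcal U[fq_j].\tag{A.1}$$
Each term on the right has mean zero. In the first, $e_j$ is centered and independent of the other factor; this uses (A2) only when $j\neq1$. In the second, $G_2$ and $G_3$ are centered and independent of $(\hat A,S,Q)$. The third is unbiased for $f^0q_j^0=0$. Hence $\mathbb EY_{sj}=\tau\,\mathbb EX_{sj}$.

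Since $\mathbb E(f_2f_3)$ is a multiple of $\mathbb E(A_u^2-A_v^2)=0$, we have $\mathbb EX_{sj}=F_{sj}$, where $F_{sj}=\mathbb E\langle f_j^2\rangle_s$. Using $\mathbb E(A_u-A_v)^2=2a_s$ and $2m^2\le\mathbb E(A_u+A_v)^2\le4m^2$,
$$F_{s1}\asymp\varrho_s^2,\qquad F_{s2}\asymp a_s,\qquad F_{s3}\asymp m^2\varrho_s^2.\tag{A.2}$$
Under the stated conditions, some valid equation has $\mathbb EX_{{\rm t}j}>0$ and so determines $\tau$.

Conversely, let $g_u\equiv g$. Replace $(\tau,B_u,C_u)$ by $(\tau+t,\ B_u-tg,\ C_u+tgA_u)$, keeping $\sigma_u$ and $\omega_u$. This leaves (3) unchanged. If $a_{\rm t}=0$, it also preserves (A2). □

### A.3 Proof of Theorem 2

*Proof.* Since $|\hat\delta-\delta|\le2$, a subsequence argument lets us assume $\mathcal I\to\infty$. For a pair in $\mathcal P_s$, put
$$\Pi_1=|f_1|+n^{-1/2},\qquad \Pi_2=\sqrt{a_s}+n^{-1/2},\qquad \Pi_3=\Pi_1(m+n^{-1/2}).$$
Define
$$\phi_{sj}=\langle\Pi_j^2\rangle_s,\qquad V_{s1}=b_s+\frac1n,\qquad V_{s2}=V_{s3}=c_s+\frac1n,\qquad I_{sj}=\frac{NF_{sj}^2}{\phi_{sj}V_{sj}}.$$
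By (A.2),
$$I_{s1}\asymp\frac{Nh(\varrho_s^2)}{V_{s1}},\qquad I_{s2}\asymp\frac{Nh(a_s)}{V_{s2}},\qquad I_{s3}\asymp\frac{Nh(m^2)h(\varrho_s^2)}{V_{s2}}.$$
By (5), $0\le\{m^2-h(m^2)\}/V_{s2}\le1\lesssim1/V_{s1}$. Therefore $\sum_{s,j}I_{sj}\asymp\mathcal I$.

*Step 1: the error in each equation.* Each term of $\zeta_j$ is a variable bounded in every $L^p$, multiplied by $n^{-1/2}$, $S_u^{-1/2}$ or $S_v^{-1/2}$. Apply Lemma A.1 to (A.1) with $f=f_j$, treating $f_3$ as the product of $f_1$ and $(A_u+A_v)/2$. The three terms have $L^2$ norms bounded by constants times $\|e_j\|_2\Pi_j$, $n^{-1/2}\Pi_j$ and $n^{-1/2}\Pi_j$. Since $\operatorname{Var}e_j=2(V_{sj}-1/n)$, Lemma A.2(a) gives
$$Y_{sj}-\tau X_{sj}=O_p\big(\sqrt{\phi_{sj}V_{sj}/N}\big).\tag{A.3}$$

*Step 2: the weights.* Lemma A.1 gives $\|\mathcal U[f_j]-f_j^0\|_2\lesssim n^{-1/2}$. For $j=1,2$, the triangle inequality and Lemma A.2(b) yield
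$$\hat\phi_{sj}\asymp_p\langle f_j^2\rangle_s+1/n\asymp_pF_{sj}+1/n\asymp\phi_{sj}.$$
Likewise $\langle\hat A_u^2\rangle_s+1/n\asymp_pm^2+1/n$, so $\hat\phi_{s3}\asymp_p\phi_{s3}$.

Taking $t=\tau$ in Algorithm 1 and bounding (A.1) with $f=1$ shows that $\hat V_{sj}=O_p(V_{sj})$.

For the reverse bound, condition on the errors and, if $j\ne1$, on all the $A_u$. The vector with entries $|\mathcal P_s|^{-1/2}\hat\sigma_u\hat\sigma_vy_j$ is then Gaussian. Its covariance matrix has trace
$$\operatorname{Var}(e_j)\langle\hat\sigma_u^2\hat\sigma_v^2\rangle_s\ge\operatorname{Var}(e_j)\{L^{-4}-o_p(1)\}.$$
Its absolute row sums, and hence its eigenvalues, are at most $4\operatorname{Var}(e_j)\max_u\hat\sigma_u^4/N$. This is $\operatorname{Var}(e_j)\,o_p(1)$, because $\mathbb E\hat\sigma_u^8\lesssim1$.

Minimizing over $t$ projects out at most one conditionally fixed direction. The minimum is therefore the squared norm of a Gaussian vector, and its conditional expectation is at least $\operatorname{Var}(e_j)\{L^{-4}-o_p(1)\}$. Lemma A.2(b) gives $\hat V_{sj}\asymp_pV_{sj}$. Thus
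$$W_{sj}\asymp_pN/(\phi_{sj}V_{sj}).\tag{A.4}$$

*Step 3: the strongest equation.* Let $(s,j)$ maximize $I_{sj}$, so that $I_{sj}\asymp\mathcal I$. We show that $X_{sj}\asymp_pF_{sj}$.

Write $f_j^2-(f_j^0)^2=f_j(f_j-f_j^0)+f_j^0(f_j-f_j^0)$. By Lemma A.1, the centered variable $\mathcal U[f_j^2]-(f_j^0)^2$ has $L^2$ norm $O(\Pi_jn^{-1/2})$. Since $V_{sj}\ge1/n$,
$$\langle\mathcal U[f_j^2]\rangle_s-\langle f_j^2\rangle_s=O_p\big(\sqrt{\phi_{sj}/(Nn)}\big)=O_p\big(F_{sj}/\sqrt{I_{sj}}\big)=o_p(F_{sj}).$$

If $j\in\{2,3\}$, then $X_{sj}$ also contains $\langle\mathcal U[f_2f_3]\rangle_s$. This term is centered. It is $O_p(\sqrt{\phi_{s2}\phi_{s3}/N})$ by the two lemmas, because $\Pi_2$ is the same for all pairs. Let $j'$ be the other index in $\{2,3\}$. By (5) and boundedness,
$$\phi_{s2}\lesssim h(a_s)+1/n,\qquad \phi_{s3}\lesssim h(m^2)h(\varrho_s^2)+1/n.$$
Hence $\phi_{sj'}/V_{s2}\lesssim I_{sj'}/N+1$, and
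$$\frac{\phi_{s2}\phi_{s3}}{NF_{sj}^2}=\frac{\phi_{sj'}}{V_{s2}I_{sj}}\lesssim\frac1N+\frac1{I_{sj}}\to0.$$
In all cases $X_{sj}=\langle f_j^2\rangle_s+o_p(F_{sj})$, and Lemma A.2(b) proves the claim.

*Step 4: the correlation.* By the Cauchy-Schwarz inequality,
$$(\hat\tau-\tau)^2\le\frac{\sum W_{sj}(Y_{sj}-\tau X_{sj})^2}{\sum W_{sj}X_{sj}^2}.$$
The numerator is $O_p(1)$ by (A.3) and (A.4). By Step 3, one term of the denominator is $\asymp_p\mathcal I$. Thus $|\hat\delta-\delta|\le|\hat\tau-\tau|=O_p(\mathcal I^{-1/2})$.

*Step 5: the effects.* By (4) and Lemma A.1, the variables
$$\hat\sigma_u(\tilde B_u-B)-\tau\hat\omega_u\qquad\text{and}\qquad\hat\sigma_u(\tilde C_u-C)+\tau\hat\omega_u\hat A_u$$
are centered, with variances $O(V_{{\rm t}1})$ and $O(V_{{\rm t}2})$. The averages of $\hat\sigma_u$ and $\hat\omega_u$ are $\asymp_p1$, and the average of $\hat\omega_u\hat A_u$ is $O_p(|A|+r_A)$. Hence
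$$\hat B-B=O_p(r_B),\qquad \hat C-C=O_p(r_C+r_A\mathcal I^{-1/2}).$$
Finally, $a_{\rm t}+1/n\le h(a_{\rm t})+2/n\le V_{{\rm t}2}(\mathcal I/N+2)$. So $r_A^2/\mathcal I=o(V_{{\rm t}2}/N)$, and the last term is absorbed in $r_C$. □

### A.4 Proof of Theorem 3

*Proof.* We use Le Cam's method with two mixtures (see Tsybakov, 2009, Chapter 2). The main task is to bound the Fisher information along a path joining them.

*Step 1: the path.* Consider one participant and omit the index $i$. Write $A_k=A+\alpha+\eta_k$, and set
$$\omega_k=1,\qquad \sigma_k=1/g_k,\qquad g_k=1+\epsilon_0+\epsilon_k.$$
Here $\epsilon_0=\pm(\rho_{\rm t}^2-\rho_{\rm w}^2)^{1/2}$ and $\epsilon_k=\pm\rho_{\rm w}$, with fair signs drawn independently within and across participants. Then $g_k\in[1/2,3/2]$.

On $\mathcal P_s$, the variable $(g_u-g_v)^2/2$ has mean $\rho_s^2$ and is bounded by a constant times $\rho_s^2$. By Lemma A.2(a), the constraints on $\varrho_s$ in $\Theta$ hold with probability $1-O(1/N)$.

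Take the path $(\tau,B,C)=(\tau_0+t,\ B_0-t,\ C_0+tA)$, with $|t|\le1$ and the sign of $t$ chosen so that $|\tau|\le L$. Call $\epsilon_0,\alpha,\epsilon_1,\dots,\epsilon_K,\eta_1,\dots,\eta_K$ the latent variables. They are independent and symmetric. Their joint law with $\mathbf M$ does not depend on $t$.

Let $\mathbf D$ be the participant's design matrix in (3), with $K$ mediator columns followed by $K$ treatment columns. Let $\boldsymbol\Sigma$ be the covariance matrix of $(B_1,\dots,B_K,C_1,\dots,C_K)$. Put $\boldsymbol\Gamma=\mathbf I+\mathbf D\boldsymbol\Sigma\mathbf D^\top$ and $\mathbf T=\boldsymbol\Gamma^{-1/2}\mathbf D$. Then
$$\boldsymbol\Gamma^{-1/2}\mathbf R=\mathbf T\boldsymbol\mu+\boldsymbol\varepsilon,\qquad \boldsymbol\mu=\big((B+\tau g_k)_k,\ (C-\tau g_kA_k)_k\big),$$
where $\boldsymbol\varepsilon$ is standard normal and independent of $\mathbf M$ and the latent variables.

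The mixture density of $(\mathbf M,\mathbf R)$ is positive and continuously differentiable in $t$. Differentiating under the integral gives its score,
$$\mathbb E[(\mathbf T\mathbf w)^\top\boldsymbol\varepsilon\mid\mathbf M,\mathbf R],\qquad \mathbf w=\partial_t\boldsymbol\mu=\big((g_k-1)_k,\ (A-g_kA_k)_k\big).$$
With $\mathbf e_k$ the coordinate vectors of $\mathbb R^K$,
$$\mathbf w=\epsilon_0\big(\mathbf 1,-(A+\alpha)\mathbf 1\big)+\alpha(\mathbf 0,-\mathbf 1)+\sum_k\epsilon_k\big(\mathbf e_k,-(A+\alpha)\mathbf e_k\big)+\sum_k\eta_k(\mathbf 0,-g_k\mathbf e_k).\tag{A.5}$$
Each term has the form $\xi\mathbf F$, where $\xi$ is one latent variable and $\mathbf F$ depends only on the others.

The variable $\Xi=1+\operatorname{tr}(\mathbf D^\top\mathbf D)/n$ is bounded in every $L^p$, and
$$\mathbf T^\top\mathbf T=\{\boldsymbol\Sigma+(\mathbf D^\top\mathbf D)^{-1}\}^{-1}\preceq\Xi\,(\boldsymbol\Sigma+\mathbf I/n)^{-1}.$$
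Consequently
$$\|\mathbf T(\mathbf y_1,\mathbf y_2)\|^2\le\Xi\left(\frac{\|\mathbf y_1\|^2}{b_s+1/n}+\frac{\|\mathbf y_2\|^2}{c_s+1/n}\right).\tag{A.6}$$
This holds for all vectors with $s={\rm w}$, and for multiples of $\mathbf 1$ with $s={\rm t}$. If $K=1$, the two versions coincide.

*Step 2: one latent variable.* Let $x=\operatorname{Var}\xi$. We claim that
$$\big\|\mathbb E[\xi(\mathbf T\mathbf F)^\top\boldsymbol\varepsilon\mid\mathbf M,\mathbf R]\big\|_2\lesssim\sqrt{h(x)}\,\|\mathbf T\mathbf F\|_4.\tag{A.7}$$
If $x\ge1/n$, this follows from Jensen's and Hölder's inequalities, since $x\le2h(x)$.

Suppose $x<1/n$. Let $\mathcal G$ be generated by $\mathbf M$, $\mathbf R$, $|\xi|$ and the other latent variables. By Jensen's inequality it suffices to prove the bound conditioning on $\mathcal G$.

The mean is affine in $\xi$, say $\boldsymbol\mu=\boldsymbol\mu_0+\xi\boldsymbol\mu_1$. Both coefficients are $\mathcal G$-measurable, and $\boldsymbol\mu_1$ is bounded in every $L^p$. By (A.6), $\|\mathbf T\boldsymbol\mu_1\|_p\lesssim\sqrt n$. The vector
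$$\mathbf Y=\boldsymbol\Gamma^{-1/2}\mathbf R-\mathbf T\boldsymbol\mu_0=\boldsymbol\varepsilon+\xi\mathbf T\boldsymbol\mu_1$$
is $\mathcal G$-measurable. Hence
$$\mathbb E[\xi(\mathbf T\mathbf F)^\top\boldsymbol\varepsilon\mid\mathcal G]=\mathbb E[\xi\mid\mathcal G]\,(\mathbf T\mathbf F)^\top\mathbf Y-\xi^2(\mathbf T\mathbf F)^\top\mathbf T\boldsymbol\mu_1.\tag{A.8}$$
The last term has $L^2$ norm $O(x\sqrt n\,\|\mathbf T\mathbf F\|_4)$. The component of $\mathbf Y$ in the direction of $\mathbf T\mathbf F$ is bounded in every $L^p$, because $\boldsymbol\varepsilon$ is independent of that direction and $nx<1$.

It remains to bound $\mathbb E[\xi\mid\mathcal G]$. Let $\Delta$ be the log-likelihood ratio of $(\mathbf M,\mathbf R)$ between $\xi$ and $-\xi$, with the other latent variables fixed. By symmetry and Bayes' formula,
$$|\mathbb E[\xi\mid\mathcal G]|=|\xi\tanh(\Delta/2)|\le|\xi\Delta|.$$
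The contributions to $\Delta$ are as follows.

- The law of $\mathbf R$ given $\mathbf M$ contributes $2\xi(\mathbf T\boldsymbol\mu_1)^\top\boldsymbol\varepsilon+2\xi^2\|\mathbf T\boldsymbol\mu_1\|^2$.
- If $\xi$ enters $A_k$, then $\mathbf M_k$ contributes $2\xi z_kG_{1k}/\sigma_k+2\xi^2z_k^2/\sigma_k^2$.
- If $\xi$ enters $g_k$, then $\mathbf M_k$ contributes $\frac12\{y(\chi^2_{n_k}-n_k)+n_k(y-\log(1+y))\}$. Here $1+y=(g_k-2\xi)^2/g_k^2\in[1/9,9]$ and $|y|\lesssim|\xi|$.

Thus $\|\Delta\|_p\lesssim\sqrt{nx}+nx\lesssim\sqrt{nx}$, and $\|\mathbb E[\xi\mid\mathcal G]\|_p\lesssim x\sqrt n$. Both terms in (A.8) therefore have $L^2$ norm $O(x\sqrt n\,\|\mathbf T\mathbf F\|_4)$. Since $nx^2\le2h(x)$, this proves (A.7).

*Step 3: testing.* Apply (A.7) to the $2K+2$ terms of (A.5). Use (A.6) with $s={\rm t}$ for the first two terms and $s={\rm w}$ for the rest. Since $h$ is increasing and $\|A+\alpha\|_p\lesssim m$, the Fisher information of each participant is $O(\mathcal I/N)$, uniformly in $t$.

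Let $p_{i,t}$ be the mixture density of participant $i$. Integrating $\partial_t\sqrt{p_{i,t}}$ gives
$$\int\big(\sqrt{p_{i,t}}-\sqrt{p_{i,0}}\big)^2\lesssim t^2\,\mathcal I/N.$$
Squared Hellinger distance is subadditive over independent participants. So the total variation distance between the full-data laws at $0$ and $t$ is $O(|t|\sqrt{\mathcal I})$. It is at most $1/4$ when $|t|=c'r_\delta$ for a small constant $c'$.

Under one of these two mixtures, any estimator errs by at least half the separation of its target with probability at least $3/8$. Subtracting the $O(1/N)$ prior mass outside $\Theta$ leaves at least $1/3$ for large $N$. The separations in $\delta$, $B$ and $C$ have orders $r_\delta$, $r_\delta$ and $|A|r_\delta$.

Finally, move only $B$ or only $C$. Then $\mathbf w=(\mathbf 1,\mathbf 0)$ or $(\mathbf 0,\mathbf 1)$. By Jensen's inequality and (A.6), the information per participant is $O((b_{\rm t}+1/n)^{-1})$ or $O((c_{\rm t}+1/n)^{-1})$. The same testing argument gives the second terms of $r_B$ and $r_C$. For each target, use the path with the larger separation. □

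### A.5 Proof of Theorem 4

*Proof.* (a) All statistics with $j=1$ are functions of the errors and the $B_u$ alone. Steps 1-4 of Section A.3, restricted to $j=1$, do not use (A2). Since $\sum_sI_{s1}\asymp\mathcal I^\circ$, they prove the claim.

(b) In Section A.4, add $tA_k$ to $C_k$ in place of $tA$. Given the latent variables, $\boldsymbol\Sigma$ is unchanged. The second block of $\boldsymbol\mu$ becomes $C_0+tA_k-\tau g_kA_k$, which is still affine in each latent variable. Now
$$\mathbf w=\epsilon_0\big(\mathbf 1,-(A_k)_k\big)+\sum_k\epsilon_k(\mathbf e_k,-A_k\mathbf e_k).$$
Because $\lambda_\gamma^2\ge1/L$, (A.6) shows that the second block of each $\mathbf F$ contributes $O(1)$ to $\|\mathbf T\mathbf F\|_4$. Also $1\lesssim(b_s+1/n)^{-1}$. By (A.7), the information per participant is $O(\mathcal I^\circ/N)$. The testing argument is unchanged. □

### A.6 Proof of Theorem 5

*Proof.* Both $\mathbf H_\beta$ and $\mathbf H_\gamma$ lie between positive constant multiples of the centering projection $\mathbf P_1+\mathbf P_2$. Thus $N(\varrho_{\rm t}^2+a_{\rm t})\lesssim J\lesssim N$.

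Also $\mathcal I\asymp N$, so $\hat\tau$ is consistent. Since $n\to\infty$, (4) gives
$$\|\tilde{\mathbf B}-\hat\tau\hat{\mathbf g}-\mathbf B\|^2+\|\tilde{\mathbf C}+\hat\tau\hat{\mathbf d}-\mathbf C\|^2=o_p(N).$$
The denominators in $\hat{\mathbf H}_\beta$ and $\hat{\mathbf H}_\gamma$ are therefore consistent.

The estimator is invariant to shifts in $B$ and $C$, so take $B=C=0$. For all $u,v$, including $u=v$, consider
$$\hat g_u\tilde B_v-g_u(B_v+\tau g_v),\quad \hat d_u\tilde C_v-d_u(C_v-\tau d_v),\quad \mathcal U[g_ug_v]-g_ug_v,\quad \mathcal U[d_ud_v]-d_ud_v.$$
By (4) and (7), these variables are exactly centered. Their $L^2$ norms are $O(n^{-1/2})$, because $\|\chi_\nu^j/\mathbb E\chi_\nu^j-1\|_p=O(\nu^{-1/2})$ as $\nu\to\infty$ for each fixed integer $j$.

The entries of $\mathbf P_l$ are bounded by one within participants and by $1/N$ between them. By Lemma A.2(a), and by independence across participants for the diagonal terms, each $\mathbf P_l$-weighted sum of these variables is $O_p(\sqrt{N/n})$. In the same way, $\mathbf d^\top\mathbf P_l\mathbf d$ differs from its mean by $O_p(\sqrt N)$. Moreover, $\mathbf g^\top\mathbf P_l\mathbf B$ and $\mathbf d^\top\mathbf P_l\mathbf C$ are $O_p(\sqrt N)$. Hence $\hat J=J+o_p(N)$ and
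$$\hat J(\check\tau-\tau)=\mathbf g^\top\mathbf H_\beta\mathbf B-\mathbf d^\top\mathbf H_\gamma\mathbf C+o_p(\sqrt N).$$
Given the $A_u$, the leading term is centered normal with variance $\mathbf g^\top\mathbf H_\beta\mathbf g+\mathbf d^\top\mathbf H_\gamma\mathbf d=J+o_p(N)$. This proves the limit law.

For optimality, reveal $(A_u,\ B_u+\tau g_u,\ C_u-\tau d_u)$ for all $u$. By (3), the law of the data given these variables is free of $t$. Along the stated path, their last two blocks shift by $t(\mathbf g-\bar g\mathbf 1)$ and $-t(\mathbf d-A\bar g\mathbf 1)$. Under $t=0$, the log-likelihood ratio is therefore $t\sqrt{\tilde J}\,G-t^2\tilde J/2$, where $G$ is standard normal and
$$\tilde J=\mathbf g^\top\mathbf H_\beta\mathbf g+\mathbf d^\top\mathbf H_\gamma\mathbf d+\frac{NK(\bar d-A\bar g)^2}{\lambda_\gamma^2+K\psi_\gamma^2}=J+o_p(N).$$
Here $\bar d$ is the average of the $d_u$. The enlarged experiment is thus locally asymptotically normal in $t\sqrt J$, with unit information. In such an experiment, the local asymptotic minimax risk of any estimator is at least $\mathbb E\,\ell(|G|)$ (Hájek, 1972). This is the stated inequality. □
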